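\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Und}{Und}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
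\newcommand{\mparagraph}[1]{\par\medskip\noindent\textbf{#1}\ \ }

\title{Deep Innovation: An Exact Characterization of\\ Undetectable Hallucination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trainer who holds a language model and a corpus would like to know how often
the model hallucinates. Das and Srivastava (2026) showed that, in the regular
worlds of Kalai and Vempala, the answer is essentially the \emph{innovation
rate}, the probability of an output that is absent from the corpus. Two questions
arise when regularity is dropped: (i) what is the best bound on hallucination that
a corpus can justify? and (ii) can a model innovate while its hallucination rate
is guaranteed to be small in \emph{every} world? We give asymptotically exact
answers. For a model with excess log-loss $\eta$ and a fresh corpus of $n$
documents, the best bound that is valid in all worlds is an explicit \emph{deep
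innovation rate}. This is a smoothed form of the mass that the model places on
statements of probability below
\[
  \tau=\frac{\eta}{n\,\ln(1/\eta)\,\ln S},\qquad S=\frac{n\eta}{\ln(1/\eta)}.
\]
The formula holds for every model whenever $\eta\to0$ and $S\to\infty$, and its
leading constant is sharp. It is attained by correcting the innovation rate with
repeat counts. As a consequence, excess loss $n^{-\alpha}$ with $0<\alpha<1$ lets
a model generate
$(\frac{\varepsilon}{1-\varepsilon}+o(1))\,\alpha(1-\alpha)\,n^{1+\alpha}\ln^2 n$
equally likely statements, and no more, with expected hallucination rate at most
$\varepsilon$ in every world.
\end{abstract}

\section{Introduction}

Large language models produce fluent statements that are false. The frequency of
these \emph{hallucinations} is usually measured by a judge, human or automatic,
that knows the truth. A statistical theory of hallucination asks what can be said
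without a judge, from the model and the data alone.

\citet{KV} gave a framework for this question. A source of documents is drawn from
a meta-distribution, the facts are the support of the source, and the corpus is a
sample from it. Their main assumptions are that facts are sparse and that the
corpus gives no hint about which unseen statements are true. In such
\emph{regular} worlds, a calibrated model hallucinates at roughly the rate of the
missing mass.

\citet{DS} traced this result to a simpler cause. In a sparse regular world,
nearly every output that is missing from the corpus is false, so the hallucination
rate is nearly the \emph{innovation rate}. They proposed the innovation rate as an
indicator that a trainer can compute, and asked how far the connection survives
outside their assumptions. The question matters because regularity rules out
generalization. A useful model produces new statements that are true, and its
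trainer would like to be able to show this.

\mparagraph{Contributions}
We drop all assumptions on the world. A \emph{certificate} is an upper confidence
bound on the hallucination rate, computed from a fresh corpus, that is valid for
every source. The innovation rate is one. We ask how small a certificate can be
guaranteed to be when the model is in fact good, in the sense that pretraining aims
at: its log-loss is within $\eta$ of that of the source. We call the answer the
\emph{undetectable hallucination rate}.

Our main result (Theorem~\ref{thm:main}) determines this rate for every model $g$.
Up to $o(1)$, it equals the \emph{deep innovation rate}
\[
  I_\tau(g)=\max\Bigl\{\sum_y g(y)h_y\ :\ 0\le h_y<1,\ \
  \sum_y g(y)^2\frac{h_y}{1-h_y}\le\tau\Bigr\},
\]
with $\tau$ as in the abstract. If $g$ is uniform on $K$ statements, then
$I_\tau(g)=K\tau/(1+K\tau)$. Informally, the equivalence of Das and Srivastava
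becomes
\[
  \text{Undetectable hallucination}\iff\text{Deep innovation}
  \implies\text{Innovation}.
\]
The last arrow cannot be reversed. Outputs are new once their probability falls
well below $1/n$, but they are deep only once it falls to about $\tau$, which can
be as small as $n^{-2+o(1)}$. The outputs in between can be certified in bulk,
although almost none of them has been observed. Section~\ref{sec:deep} proves both
directions of the equivalence. The optimal certificate uses only the model's
probabilities on the corpus and the number of times each statement occurs, and it
does not need to know $\eta$.

In Section~\ref{sec:safe} we turn to \emph{safe} models, whose expected
hallucination rate is at most $\varepsilon$ on every source. A model that copies
its corpus is safe, and in a sparse regular world a safe model can do little else.
We show that the same safe model can nevertheless innovate on almost every output
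in a world that it predicts well, and we find the exact trade-off
(Corollary~\ref{cor:tradeoff}). No degree of accuracy takes a safe model beyond
order $n^2$ statements (Proposition~\ref{prop:square}). Finally, learning a class
of $e^d$ sources on $K$ statements takes $O(d)$ documents, while learning it safely
takes $(dK)^{1/2+o(1)}$ in the worst case (Corollary~\ref{cor:learning}).

\mparagraph{Related Work}
\citet{KNVZ} extend the Kalai--Vempala bound to prompts. Positive results on
generating new facts, such as those of \citet{KM} and \citet{WGS}, assume that the
set of facts belongs to a known class, and their guarantee on hallucination depends
on that assumption. For us a wrong assumption may cost innovation, but never
safety. This division between soundness and completeness is borrowed from testable
learning \citep{RV}. \citet{JTDM} bound hallucination using pairs of responses,
for models that satisfy a second-order calibration condition.

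Certifying that unseen statements are true is related to bounding the number of
unseen species from below \citep{Harris,Chao,ML}. The worst-case guarantees for
that problem reach order $n\ln n$ species \citep{FH,Wang}. \citet{Eden} go further
with a predictor of the frequencies that is promised to be accurate on every
element. The closest work is on tolerant identity testing. On $K$ elements, order
$\sqrt K$ samples suffice without tolerance \citep{Paninski}, whereas constant
tolerance in KL divergence requires order $K/\ln K$ \citep{DKW}. \citet{CJKL}
determine the trade-off for tolerance in total variation up to a logarithmic
factor. To our knowledge, neither the order nor the constant of $\tau$ was known.
We compare the bounds at the end of Section~\ref{sec:safe}.

Our proofs follow the established pairing of unbiased estimators with
indistinguishable Poisson mixtures \citep{VV,WY}. The quadratic factor in our
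certificate is the one behind Chao's bound. Bessel functions and Laguerre
polynomials were used for unseen species by \citet{OSW}, and complex analysis for
lower bounds of this kind by \citet{PSW}. The sharp constant comes from the
Fej\'er kernel and an alternating measure on equally spaced nodes, the classical
extremal pair for Bernstein's inequality.

\section{The Kalai--Vempala Framework}
\label{sec:framework}

\mparagraph{Notation}
Let $\Omega$ be a finite set of \emph{statements}. A \emph{source} (document
distribution) is any $p\in\Delta(\Omega)$. Its \emph{facts} are $F=\supp(p)$ and
its \emph{hallucinations} are $H=\Omega\setminus F$. A \emph{meta-distribution} is
a distribution over sources. The \emph{corpus} is $X\sim p^{\times n}$, and $U$ is
the set of statements that do not occur in it. A \emph{language model} $\cA$ is a
possibly randomized map from corpora to $\Delta(\Omega)$.

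We write $g\in\Delta(\Omega)$ for a trained model. Its \emph{hallucination rate} is
$g(H)$ and its \emph{innovation rate} is $g(U)$. Since $H\subseteq U$, we always
have $g(H)\le g(U)$. The following converse is our point of departure.

\begin{theorem}[Theorem 4.1 in \citet{DS}]
\label{thm:DS}
Suppose that every source of a meta-distribution has at most $K$ facts, and that,
given any corpus, all $y\in U$ are equally likely to be facts. Let $g=\cA(X)$ and
$\delta\in(K/|U|,1)$. Then
$\Pr[\,g(H)\ge g(U)(1-K/(\delta|U|))\mid X\,]\ge1-\delta$.
\end{theorem}

\subsection{Guarantees Without Regularity}

From now on $g$ is fixed before $X$ is drawn. It may have been trained on any other
data. We also allow weights $w$ with $0\le w\le g$, which describe the part of $g$
that is kept by a filter, and write $w(E)=\sum_{y\in E}w_y$.

\begin{definition}[Certificate]
A \emph{$\delta$-certificate} for $w$ is a possibly randomized function $B(X)$ such
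that $\Pr[w(H)\le B(X)]\ge1-\delta$ for every source $p$.
\end{definition}

The \emph{excess log-loss} of $g$ is its expected log-loss minus the entropy of the
source, that is, $\KL(p\|g)$. Let $\cB_\eta(g)=\{p:\KL(p\|g)\le\eta\}$. With
$\varphi(u)=u\ln u-u+1\ge0$, every $p\in\cB_\eta(g)$ satisfies
\begin{equation}
\label{eq:kl}
  \sum_{y\in\supp(g)} g(y)\,\varphi\Bigl(\frac{p(y)}{g(y)}\Bigr)\le\eta
  \qquad\text{and}\qquad \|p-g\|_1\le\sqrt{2\eta},
\end{equation}
the second by Pinsker's inequality.

\begin{definition}[Undetectable hallucination rate]
$\Und_\delta(g,n,\eta)$ is the infimum of all $t$ for which some
$\delta$-certificate $B$ for $g$ satisfies $\Pr[B(X)\le t]\ge1-\delta$ for every
$p\in\cB_\eta(g)$.
\end{definition}

\begin{remark}
If $p\in\cB_\eta(g)$, then $g(H)\le\ln(1/g(F))\le\eta$. The trainer cannot use this
inequality, because the entropy of the source is unknown. The quantity $\Und$
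measures how much $g$ can hallucinate in a world that looks, to every test, like
one in which its excess loss is at most $\eta$.
\end{remark}

\mparagraph{A Remark on Asymptotics}
Throughout, we put
\[
  S=\frac{n\eta}{\ln(1/\eta)},\qquad R=\frac{S}{\ln S},\qquad \tau=\frac{R}{n^2},
\]
and take limits as $\eta\to0$ and $S\to\infty$. Then $R\to\infty$, $R=o(n)$, and
\begin{equation}
\label{eq:regime}
  R\,\ln R\,\ln(1/\eta)\sim n\eta,\qquad
  n\tau\ln R\sim\frac{\eta}{\ln(1/\eta)}\to0 .
\end{equation}
For $\eta=n^{-\alpha}$ with $0<\alpha<1$, we have
$1/\tau\sim\alpha(1-\alpha)n^{1+\alpha}\ln^2n$. The proofs use a fixed slack
$\gamma\in(0,1/20]$. Constants in $O(\cdot)$ and $\asymp$ may depend on $\gamma$.
All estimates are uniform in $\Omega$, $g$, $p$, $w$ and $h$.

\section{Deep Innovation and Hallucination}
\label{sec:deep}

Suppose that we make each statement $y$ false with probability $h_y$, and otherwise
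raise its weight from $g(y)$ to $g(y)/(1-h_y)$. Its expected weight does not
change, but its expected squared weight grows by $g(y)^2h_y/(1-h_y)$. The first
trace that this leaves in a corpus is an excess of repeated statements. Deep
innovation is the largest hallucination rate that fits within a given budget for
this excess.

\begin{definition}[\textbf{Deep innovation}]
Let $\cH_\tau(g)$ be the compact convex set of all $h\in[0,1)^{\supp(g)}$ with
$\sum_y g(y)^2h_y/(1-h_y)\le\tau$. For $0\le w\le g$, the \emph{deep innovation
rate} of $w$ is
\[
  I_\tau(w)=\max_{h\in\cH_\tau(g)}\langle w,h\rangle .
\]
\end{definition}

We first record some elementary properties. Proofs that do not appear in the text
are in Appendix~\ref{app:proofs}.

\begin{observation}
\label{obs:basic}
\leavevmode
\begin{enumerate}
\item[(i)] Every $h\in\cH_\tau(g)$ has
$\sum_{y:\,g(y)>\tau/\gamma}g(y)h_y\le\gamma$. Moreover,
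\[
  g(\{y:g(y)\le\gamma\tau\})-\gamma\ \le\ I_\tau(g)\ \le\
  g(\{y:g(y)\le\tau/\gamma\})+\gamma .
\]
\item[(ii)] If $g$ is uniform on $K$ statements, then $I_\tau(g)=K\tau/(1+K\tau)$.
\item[(iii)] Let
$D(\theta)=\tau/\theta+\sum_y\bigl(\sqrt{w_y}-g(y)/\sqrt\theta\bigr)_+^2$. Then
$I_\tau(w)=\min_{0<\theta\le\infty}D(\theta)$, and some
$\theta\in[\tau,\tau/\gamma]$ has $D(\theta)\le I_\tau(w)+\gamma$.
\end{enumerate}
\end{observation}

Since $n\tau\to0$, part (i) gives $I_\tau(g)\le g(U)+o(1)$ for every corpus. We can
now state the main result.

\begin{theorem}[Undetectable hallucination equals deep innovation]
\label{thm:main}
Fix $\delta\in(0,1/2)$. As $\eta\to0$ and $S\to\infty$, uniformly over all $\Omega$
and all $g\in\Delta(\Omega)$,
\[
  \Und_\delta(g,n,\eta)=I_\tau(g)+o(1).
\]
\end{theorem}

\subsection{Proof of Characterization}

The two directions are given by the next two theorems, which we prove in
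Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}[All other innovation can be certified]
\label{thm:upper}
For all $n$, $g$ and $0\le w\le g$ there is a $\gamma$-certificate $B\le w(U)$ for
$w$, whose definition does not involve $\eta$, such that every $p\in\cB_\eta(g)$
satisfies
\[
  \Pr[\,B(X)\le I_\tau(w)+6\gamma\,]=1-o(1).
\]
\end{theorem}

\begin{theorem}[Deep innovation cannot be certified]
\label{thm:lower}
Let $\eta$ be small enough and $S$ large enough in terms of $\gamma$. For every $g$
and $h\in\cH_\tau(g)$ there are meta-distributions $D_0$ and $D_1$, over sources
supported in $\supp(g)$, with the following properties.
\begin{enumerate}
\item[(a)] Every source of $D_0$ lies in $\cB_\eta(g)$.
\item[(b)] The laws of $X$ under $D_0$ and $D_1$ are at total variation distance
$o(1)$.
\item[(c)] Under $D_1$, for every possible corpus $X$ and every $y\in U$ with
$0<g(y)\le\tau/\gamma$,
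\[
  \Pr[y\in H\mid X]\ge(1-6\gamma)h_y .
\]
\item[(d)] Under $D_1$, $g(H)\ge\langle g,h\rangle-8\gamma$ with probability
$1-o(1)$.
\end{enumerate}
\end{theorem}

A posterior bound like (c) is all that the proof of Theorem~\ref{thm:DS} takes from
regularity. Theorem~\ref{thm:lower} says that, on statements of probability well
below $\tau$, no test that accepts every source in $\cB_\eta(g)$ can rule out such
a bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma\le\delta$. Theorem~\ref{thm:upper} with $w=g$ shows that eventually
$\Und_\delta\le I_\tau(g)+6\gamma$. Conversely, let $h$ attain $I_\tau(g)$, and
suppose that a $\delta$-certificate $B$ has $\Pr[B\le t]\ge1-\delta$ throughout
$\cB_\eta(g)$, where $t<I_\tau(g)-8\gamma$. By (a) and (b), $B\le t$ with
probability at least $1-\delta-o(1)$ under $D_1$. By (d), $B<g(H)$ with probability
at least $1-\delta-o(1)$ under $D_1$. This eventually exceeds $\delta$, which
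contradicts the validity of $B$. Since $\gamma$ can be arbitrarily small, the
theorem follows.
\end{proof}

\subsection{A Certificate from Repeat Counts}
\label{sec:upper}

If $f_y\ge0$ and $f_y(0)=1$, then $\sum_yw_yf_y(p(y))\ge w(H)$ for every source. We
therefore look for such functions whose sum can be estimated, and is small when $p$
is close to $g$. A square $(1-x/b)^2$ is the natural choice, but it grows too fast:
a few statements that $g$ underestimates can dominate the sum while costing little
log-loss. We damp the square by the narrowest Fej\'er kernel that the corpus can
resolve.

For a parameter $r\ge e$, put
\[
  s=(1-\gamma)^2\ln r,\qquad G(x)=e^{-\gamma x}\,\frac{\sin^2\sqrt{sx}}{sx},\qquad
  e^xG(x)=\sum_{k\ge0}\Gamma(k)\frac{x^k}{k!},
\]
where the last equation defines $\Gamma$, and $\Gamma(k)=0$ for $k<0$. Thus
$G(0)=\Gamma(0)=1$ and $0\le G(x)\le\min\{1,1/(sx)\}$. For $N\sim\Poi(x)$,
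\begin{equation}
\label{eq:unbiased}
  \E\,\Gamma(N)=G(x),\qquad \E\,N\Gamma(N-1)=xG(x),\qquad
  \E\,N(N-1)\Gamma(N-2)=x^2G(x).
\end{equation}
The next two lemmas control the variance and the mean, respectively.

\begin{lemma}
\label{lem:kernel}
$|\Gamma(k)|\le(1-\gamma)^k\,r^{(1-\gamma)/2}$ for all $k\ge0$.
\end{lemma}

\begin{lemma}
\label{lem:phi}
If $M>e$ and $u\ge0$, then
$(u-1)^2\min\{1,M/u\}\le\dfrac{M}{\ln M-1}\,\varphi(u)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: the certificate.}
Let $m=(1-\gamma)n$, and draw $n'\sim\Poi(m)$. If $n'>n$, output $w(U)$, which is
always valid. Otherwise, let $N_y$ count the occurrences of $y$ among the first
$n'$ documents. For the analysis we extend $X$ to an infinite i.i.d.\ sequence, so
that the $N_y$ are always defined. They are independent, and $N_y\sim\Poi(x_y)$
with $x_y=mp(y)$. Let $\lambda_y=mg(y)$. We ignore statements with $w_y=0$.

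Fix $r\in[e,m]$. Call $y$ \emph{light} if $\lambda_y\le s$, and \emph{heavy}
otherwise. Put
\begin{equation}
\label{eq:bc}
  \xi=r^{-\gamma/4},\qquad b_y=\max\{\lambda_y,\sqrt{rw_y}\},\qquad
  c_y=\frac{w_y}{b_y^2}\le\min\Bigl\{\frac1r,\frac1{m\lambda_y}\Bigr\},
\end{equation}
and define
\begin{align*}
  T_y&=w_y\Gamma(N_y)-\frac{2w_y}{b_y}N_y\Gamma(N_y-1)
       +c_yN_y(N_y-1)\Gamma(N_y-2)+\xi c_y\one[N_y\ge2],\\
  B_r&=\xi+\sum_{y\text{ light}}T_y+\sum_{y\text{ heavy}}w_y\one[N_y=0].
\end{align*}
The certificate $B$ is the minimum of $w(U)$ and of all $B_r$ for which
$r\in[r_0,m]$ is an integer power of $1+\gamma$. The constant $r_0\ge e$ is chosen
in the next step.

\smallskip\noindent\textbf{Step 2: validity for every source.}
Let
\[
  \Lambda=\sum_{y\text{ light}}w_y\Bigl(1-\frac{x_y}{b_y}\Bigr)^2G(x_y),\qquad
  W=\sum_{y\text{ light}}c_y\Pr[N_y\ge2].
\]
By \eqref{eq:unbiased}, $T=\sum_{y\text{ light}}T_y$ has mean $\Lambda+\xi W$. Since
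$k^2(1-\gamma)^k$ is bounded, Lemma~\ref{lem:kernel} gives
\[
  \E T_y^2=O(r^{1-\gamma})\bigl(w_y^2+w_yc_y+c_y^2\Pr[N_y\ge2]\bigr).
\]
For light $y$ we have $w_y\le s/m\le s/r$ and $c_y\le1/r$. Hence
$\Var T=O(r^{-\gamma}\ln r)(1+W)$. By Chebyshev's inequality,
$|T-\E T|\le\xi(1+W)$ except with probability $O(r^{-\gamma/2}\ln r)$. In that case,
\begin{equation}
\label{eq:sandwich}
  0\ \le\ B_r-\Lambda-\sum_{y\text{ heavy}}w_y\one[N_y=0]\ \le\ 2\xi(1+W).
\end{equation}
Each $y\in H$ contributes exactly $w_y$ to $\Lambda$ or to the heavy sum, and all
other contributions are nonnegative. So \eqref{eq:sandwich} implies $B_r\ge w(H)$.
The failure probabilities are summable over the powers of $1+\gamma$, and we choose
$r_0=r_0(\gamma)$ so that their sum over $r\ge r_0$ is at most $\gamma$. Then $B$ is
a $\gamma$-certificate.

\smallskip\noindent\textbf{Step 3: the value when $p\in\cB_\eta(g)$.}
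Take the value in $[\tau,\tau/\gamma]$ given by Observation~\ref{obs:basic}(iii),
and round it down to the nearest $\theta$ for which $r=m^2\theta$ is a power of
$1+\gamma$. The sum in $D(\theta)$ is nondecreasing in $\theta$, so
$D(\theta)\le(1+\gamma)(I_\tau(w)+\gamma)$. As $r\asymp R$, we eventually have
$r\in[r_0,m]$. With probability $1-o(1)$, both $n'\le n$ and \eqref{eq:sandwich}
hold for this $r$. It remains to bound the terms in \eqref{eq:sandwich}.

Expanding around $\lambda_y$, and using $\lambda_y\le b_y$ and $w_y/b_y\le1/m$, we
get
\[
  w_y\Bigl(1-\frac{x_y}{b_y}\Bigr)^2\le
  \Bigl(\sqrt{w_y}-\frac{g(y)}{\sqrt\theta}\Bigr)_+^2+2|p(y)-g(y)|
  +c_y(x_y-\lambda_y)^2 .
\]
Thus, by \eqref{eq:kl}, $\Lambda\le D(\theta)-\tau/\theta+2\sqrt{2\eta}+Q$, where
\[
  Q=\sum_{y\text{ light}}c_y(x_y-\lambda_y)^2\min\Bigl\{1,\frac1{sx_y}\Bigr\}.
\]
Write $u_y=x_y/\lambda_y$ and $M=m/(sr)$. The two bounds on $c_y$ in \eqref{eq:bc}
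show that the $y$-th term of $Q$ is at most $g(y)(u_y-1)^2\min\{1,M/u_y\}$. By
\eqref{eq:regime}, $M\asymp\ln(1/\eta)/\eta$, so $\ln M\sim\ln(1/\eta)$.
Lemma~\ref{lem:phi} and \eqref{eq:kl} now give
\[
  Q\le\frac{M\eta}{\ln M-1}
  =\frac{(1+o(1))\,\eta}{m\theta s\ln(1/\eta)}
  =\frac{1+o(1)}{(1-\gamma)^3}\cdot\frac\tau\theta .
\]
Therefore $\Lambda\le(1-\gamma)^{-3}D(\theta)+o(1)$.

Next, $\Pr[N_y\ge2]\le x_y^2\min\{1,1/x_y\}$ and
$x_y^2\le2\lambda_y^2+2(x_y-\lambda_y)^2$. So $W\le2+2sQ=O(\ln r)$, and
$\xi(1+W)=o(1)$. Finally, splitting according to whether $u_y\ge1/2$, the heavy sum
has expectation at most $e^{-s/2}+\eta/\varphi(1/2)=o(1)$. Altogether, with
probability $1-o(1)$,
\[
  B\le\frac{1+\gamma}{(1-\gamma)^3}\bigl(I_\tau(w)+\gamma\bigr)+o(1)
  \le I_\tau(w)+6\gamma ,
\]
where we used $I_\tau(w)\le1$ and $\gamma\le1/20$.
\end{proof}

\subsection{Two Worlds That No Corpus Separates}
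\label{sec:lower}

In the bad world we delete statements as described at the start of this section,
which creates extra repeats. In the good world we imitate those repeats by making a
few statements much more frequent than $g$ predicts, which costs log-loss. The
kernel of Section~\ref{sec:upper} suggests where the imitation is cheapest. The
good world should use the rates at which $\sin^2\sqrt{sx}$ equals $1$, and the bad
world should answer with the rates at which it equals $0$. We obtain the weights as
residues of a single function.

For a finite signed measure $\Delta$ on $[0,\infty)$, let
$\widehat\Delta(k)=\int e^{-x}\frac{x^k}{k!}\,d\Delta(x)$. In this subsection
$s\ge5$ is a new parameter, and
\[
  a=\frac{\pi^2}{4s},\qquad t_j=aj^2,\qquad
  \kappa(x)=\frac{2\sqrt{sx}}{\sin(2\sqrt{sx})}.
\]

\begin{lemma}
\label{lem:comb}
Let $0<\lambda<\lambda'<a$ and $v=\lambda(\lambda'-\lambda)$. With $\delta_x$ the
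unit mass at $x$, let
\[
  \Delta=\Bigl(1-\frac\lambda{\lambda'}\Bigr)\delta_0
  -\kappa(\lambda)e^{-\gamma\lambda}\delta_\lambda
  +\frac\lambda{\lambda'}\kappa(\lambda')e^{-\gamma\lambda'}\delta_{\lambda'}
  +\sum_{j\ge1}\frac{2v(-1)^je^{-\gamma t_j}}{(t_j-\lambda)(t_j-\lambda')}\,
  \delta_{t_j}.
\]
Then
$|\widehat\Delta(k)|=O\bigl(v\sqrt s\,e^{-s/(2+2\gamma)}(1+\gamma/2)^{-k}\bigr)$ for
all $k\ge0$.
\end{lemma}

\begin{proof}
The odd meromorphic function
\[
  \Psi(u)=\frac{2v\sqrt s}{\sin(2\sqrt s\,u)\,(u^2-\lambda)(u^2-\lambda')}
\]
has simple poles, all real, at $0$, $\pm\sqrt\lambda$, $\pm\sqrt{\lambda'}$ and
$\pm\sqrt{t_j}$. Its residues at these points are, respectively,
\[
  1-\frac\lambda{\lambda'},\qquad-\frac{\kappa(\lambda)}2,\qquad
  \frac{\lambda\kappa(\lambda')}{2\lambda'},\qquad
  \frac{v(-1)^j}{(t_j-\lambda)(t_j-\lambda')}.
\]
Hence, for $|z|<1+\gamma$ and $\zeta=1+\gamma-z$, the generating function
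$\sum_k\widehat\Delta(k)z^k=\int e^{-x(1-z)}d\Delta(x)$ is the sum of all residues
of $\Psi(u)e^{-\zeta u^2}$.

Let $|z|=1+\gamma/2$. Then $\re\zeta\ge\gamma/2$. Also $\zeta$ lies in the disc with
diameter $[0,2+2\gamma]$, which means that $|\zeta|^2\le(2+2\gamma)\re\zeta$. Put
$c=\sqrt s/(2+2\gamma)\ge1$. We integrate around rectangles with horizontal sides on
$\im u=\pm c$ and vertical sides midway between zeros of the sine. On the vertical
sides the sine has modulus at least $1$, so the Gaussian factor makes their
contribution tend to zero. On the horizontal lines $u=t\pm\mathrm ic$ we have
$|u^2-\lambda|\ge1$, $|u^2-\lambda'|\ge1$ and
$|\sin(2\sqrt s\,u)|\ge e^{2c\sqrt s}/4$. There we also have
\[
  \re(\zeta u^2)=\re\zeta\,\Bigl(t\mp\frac{c\im\zeta}{\re\zeta}\Bigr)^2
  -\frac{c^2|\zeta|^2}{\re\zeta}.
\]
The integral along each line therefore has modulus at most
\[
  8v\sqrt s\,\sqrt{2\pi/\gamma}\;e^{(2+2\gamma)c^2-2c\sqrt s}
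  =O\bigl(v\sqrt s\,e^{-s/(2+2\gamma)}\bigr).
\]
Cauchy's estimate on the circle $|z|=1+\gamma/2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: the two worlds.}
Let $m=(1+\gamma)n$, $s=(1+\gamma)^2\ln R$ and $\lambda_y=mg(y)$. Call $y$
\emph{active} if $0<g(y)\le\tau/\gamma$ and $h_y>0$. For active $y$, put
\[
  h'_y=(1-5\gamma)h_y,\qquad\lambda'_y=\frac{\lambda_y}{1-h'_y},\qquad
  v_y=\lambda_y(\lambda'_y-\lambda_y)=\frac{\lambda_y^2h'_y}{1-h'_y}.
\]
Sums involving $v_y$ run over active statements. Since $h\in\cH_\tau(g)$,
\begin{equation}
\label{eq:budget}
  \sum_yv_y\le(1-5\gamma)(1+\gamma)^2R .
\end{equation}
By \eqref{eq:regime}, $s\lambda'_y=O(n\tau\ln R)=o(1)$. Thus $\lambda'_y=o(a)$,
both $\kappa(\lambda_y)$ and $\kappa(\lambda'_y)$ are $1+o(1)$, and $v_ys^2=o(1)$.

Let $\Delta_y=\Delta_y^+-\Delta_y^-$ be the measure of Lemma~\ref{lem:comb} for
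$(\lambda_y,\lambda'_y)$, split into its positive and negative parts. The part
$\Delta_y^-$ lives on $\lambda_y$ and the $t_j$ with $j$ odd. The part $\Delta_y^+$
lives on $0$, $\lambda'_y$ and the $t_j$ with $j$ even, and has mass $h'_y$ at $0$.
The atoms $t_j$ carry total mass $O(v_ys^2)$. Let $\nu$ be the probability
distribution on the positive integers with $\nu(j)\propto e^{-\gamma j/4}$. Define
probability measures
\[
  \mu_{0,y}\propto\Delta_y^-+v_y\nu,\qquad\mu_{1,y}\propto\Delta_y^++v_y\nu .
\]
Both normalizing constants are $1+o(1)$.

In world $i\in\{0,1\}$, draw $x_y\sim\mu_{i,y}$ independently for active $y$, and
let $x_y=\lambda_y$ for all other $y$. Put
\[
  Z=\sum_yx_y,\qquad p(y)=\frac{x_y}{Z},\qquad
  J=\sum_{y\text{ active}}J_y,\qquad J_y=\lambda_y\,\varphi(x_y/\lambda_y).
\]
Let $D_0$ be the law of $p$ in world $0$ conditioned on $J\le n\eta$. Let $D_1$ be
its law in world $1$ conditioned on $Z>0$. We show below that both conditioning
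events have probability $1-o(1)$.

\smallskip\noindent\textbf{Step 2: the excess loss in world $0$.}
Let $\lambda_*=m\tau/\gamma$, $\ell_*=\ln(a/\lambda_*)$ and
$\ell_y=\ln(a/\lambda_y)\ge\ell_*$. By \eqref{eq:regime}, $\ell_*\sim\ln(1/\eta)$.
In world $0$ we have $x_y\ge\lambda_y$, so $J_y\le x_y\ln(x_y/\lambda_y)$. Using
$\sum_{j\text{ odd}}j^{-2}=\pi^2/8$, we obtain
\[
  \E J_y\le(1+o(1))\sum_{j\text{ odd}}\frac{2v_y}{aj^2}(\ell_y+2\ln j)
  +O\bigl(v_y(\ell_y+\ln s)\bigr)=(1+o(1))\,v_y\,s\,\ell_y ,
\]
where the $O(\cdot)$ term comes from $\nu$. In the same way,
\[
  \E J_y^2=O(v_y)\Bigl(\sum_{j\ge1}e^{-\gamma aj^2}(\ell_y+2\ln j)^2
  +(\ell_y+\ln s)^2\Bigr)=O(v_ys^2\ell_y^2).
\]
Now $v_y\le\lambda_y^2/\gamma$, and $t\ln^k(1/t)$ is bounded on $(0,1]$ for
$k=1,2$. Hence $\sum_yv_y(\ell_y-\ell_*)^k=O(m\lambda_*)=O(R)$ for $k=1,2$.
Together with \eqref{eq:budget} and \eqref{eq:regime}, this gives
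\[
  \E J\le\bigl((1-5\gamma)(1+\gamma)^4+o(1)\bigr)n\eta,\qquad
  \Var J=O(Rs^2\ell_*^2)=O\bigl((n\eta)^2/R\bigr).
\]
As $(1-5\gamma)(1+\gamma)^4\le e^{-\gamma}<1$, we have $J\le n\eta$ with probability
$1-o(1)$. Direct expansion shows that
\[
  J=Z\KL(p\|g)+m\,\varphi(Z/m).
\]
Both terms are nonnegative. So $J\le n\eta$ forces $Z=(1+o(1))m\ge n$, and then
$\KL(p\|g)\le\eta$. This proves (a).

\smallskip\noindent\textbf{Step 3: indistinguishability.}
In either world, before conditioning, draw independent counts $N_y\sim\Poi(x_y)$.
For active $y$, let $P_0$ and $P_1$ be the transforms of the unnormalized measures
$\Delta_y^-+v_y\nu$ and $\Delta_y^++v_y\nu$. Then $P_1-P_0=\widehat\Delta_y$ and
$P_0\ge v_y\widehat\nu$. Keeping only the atom of $\nu$ at $\max\{k,1\}$ shows that
$1/\widehat\nu(k)=O((k+1)e^{\gamma k/4})$. Since $e^{\gamma/4}<(1+\gamma/2)^2$,
Lemma~\ref{lem:comb} gives
\[
  \bigl\|\sqrt{P_1}-\sqrt{P_0}\bigr\|_2^2
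  \le\sum_k\frac{\widehat\Delta_y(k)^2}{v_y\widehat\nu(k)}
  =O\bigl(v_y\,s\,e^{-s/(1+\gamma)}\bigr)=O\bigl(v_y\,s\,R^{-1-\gamma}\bigr).
\]
Scaling two vectors of norm $1+o(1)$ to unit norm multiplies their distance by at
most $2+o(1)$. So the same bound holds for the squared Hellinger distance between
the two laws of $N_y$. Squared Hellinger distance is subadditive over independent
coordinates. By \eqref{eq:budget}, for the whole count vector it is
$O(sR^{-\gamma})=o(1)$, and the total variation distance is $o(1)$ as well.

Given $(x_y)$, the counts are those of $\Poi(Z)$ independent draws from $p$. When
there are at least $n$ draws, listing them in random order and keeping the first
$n$ gives a corpus with law $p^{\times n}$. In world $0$ this succeeds with
probability $1-o(1)$, because $Z=(1+\gamma+o(1))n$ with that probability. The count
vectors are close in law, so it also succeeds with probability $1-o(1)$ in world
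$1$. In particular, $Z>0$ with probability $1-o(1)$ there. Conditioning on events
of probability $1-o(1)$ changes each law by $o(1)$, and (b) follows.

\smallskip\noindent\textbf{Step 4: hallucination in world $1$.}
For active $y$ we have $\mu_{1,y}(\{0\})=(1+o(1))h'_y\ge(1-6\gamma)h_y$. Suppose
that $y\in U$, and condition on $X$ and on all rates other than $x_y$. The
likelihood of $X$ depends on $x_y$ only through the factor $Z^{-n}$, which is
largest at $x_y=0$. The posterior probability of $x_y=0$ is therefore at least its
prior probability. This proves (c).

Finally, $g(H)\ge\sum_{y\text{ active}}g(y)\one[x_y=0]$. Before conditioning, this
is a sum of independent terms with variance at most $\tau/\gamma=o(1)$. By
Observation~\ref{obs:basic}(i), its mean is at least $\langle g,h\rangle-7\gamma$.
Chebyshev's inequality gives (d).
\end{proof}

\section{Innovation Rates of Safe Models}
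\label{sec:safe}

So far the model was given and we bounded its hallucination rate. We now fix the
hallucination rate and ask how much a model can innovate.

\begin{definition}[Safe model]
A language model $\cA$ is \emph{$\varepsilon$-safe} at corpus size $n$ if
$\E[\cA(X)(H)]\le\varepsilon$ for every source, or equivalently for every
meta-distribution.
\end{definition}

\subsection{The Exact Trade-off}

The model $\cA$ may depend on a pretrained $g$ in any way. We measure how much of
the source it reproduces by the overlap
$\ov(q,p)=\sum_y\min\{q(y),p(y)\}=1-\|q-p\|_{\mathrm{TV}}$.

\begin{corollary}[Safe innovation]
\label{cor:tradeoff}
Fix $\varepsilon\in(0,1)$. Uniformly in $g$,
\[
  \sup_{\cA\ \varepsilon\text{-safe}}\ \inf_{p\in\cB_\eta(g)}\E\ov(\cA(X),p)
  =\max\{w(\Omega):0\le w\le g,\ I_\tau(w)\le\varepsilon\}+o(1).
\]
If $g$ is uniform on $K$ statements and $K\tau\to\rho\in(0,\infty)$, the limit is
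$\min\{1,\varepsilon(1+1/\rho)\}$. In this case the limit is the same when the
overlap is replaced by the innovation rate $\cA(X)(U)$.
\end{corollary}

\begin{proof}
Take $\gamma<\varepsilon/8$. Let $w$ attain the maximum, and let $B$ be the
certificate of Theorem~\ref{thm:upper} for $w'=(1-8\gamma/\varepsilon)w$. If
$B\le\varepsilon-\gamma$, output $w'$ and put the remaining mass on the first
document. Otherwise put all the mass on the first document. This model is
$\varepsilon$-safe, since its hallucination rate exceeds $\varepsilon-\gamma$ only
when the certificate fails. As $I_\tau(w')\le\varepsilon-8\gamma$, the first case
has probability $1-o(1)$ on $\cB_\eta(g)$. By \eqref{eq:kl}, the expected overlap
is at least $w'(\Omega)-o(1)$.

Conversely, let an $\varepsilon$-safe $\cA$ have expected overlap at least $t$
throughout $\cB_\eta(g)$. Fix $h\in\cH_\tau(g)$, take $D_1$ from
Theorem~\ref{thm:lower}, and let $w_y=\E_{D_1}\min\{\cA(X)(y),g(y)\}$. By (a), (b)
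and \eqref{eq:kl}, eventually $w(\Omega)\ge t-\gamma$. The observed statements with
$g(y)\le\tau/\gamma$ have $g$-mass at most $n\tau/\gamma=o(1)$. So safety, (c) and
Observation~\ref{obs:basic}(i) give $\langle w,h\rangle\le\varepsilon+8\gamma$.
Thus for each $h$ there is such a $w$ in the compact convex set
$\{0\le w\le g:\ w(\Omega)\ge t-\gamma\}$. By the minimax theorem, a single $w$ in
that set has $I_\tau(w)\le\varepsilon+8\gamma$. Scaling it by
$\varepsilon/(\varepsilon+8\gamma)$ and letting $\gamma\to0$ proves the formula.

For uniform $g$, symmetry and the convexity of $I_\tau$ show that a multiple of $g$
is optimal, and Observation~\ref{obs:basic}(ii) gives the limit. The model above
has expected innovation rate at least $w'(\Omega)-n/K-o(1)$, and $n/K\to0$. For the
matching bound take $\gamma<\rho$ and $h_y=\bar h=K\tau/(1+K\tau)$. Statements
outside $\supp(g)$ are false under $D_1$, so (c) gives
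$\varepsilon\ge(1-6\gamma)\,\bar h\,\E_{D_1}\cA(X)(U)$. Parts (a) and (b) transfer
this bound to some source in $\cB_\eta(g)$.
\end{proof}

A safe model can therefore spread its output evenly over $K$ statements precisely
up to $K\sim\frac{\varepsilon}{1-\varepsilon}\cdot\frac1\tau$. For
$\eta=n^{-\alpha}$ this is the count stated in the abstract.

\subsection{The Square Barrier}

Letting $S$ grow slowly in Corollary~\ref{cor:tradeoff} shows that a perfectly
predicted uniform source on $o(n^2)$ statements can be reproduced safely. Nothing
can go beyond order $n^2$. The proof is a birthday argument like that of
\citet{WGS}.

\begin{proposition}
\label{prop:square}
For every $\varepsilon$-safe $\cA$, every source $p$ and every $t\in(0,1]$,
\[
  \E\,\cA(X)(\{y\in U:p(y)\le t\})\le\varepsilon+3n\sqrt t .
\]
\end{proposition}

With $t=\gamma^2/n^2$, all but $\varepsilon+3\gamma$ of the expected innovation falls
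on a fixed set of at most $n^2/\gamma^2$ statements.

\subsection{From Excess Loss to Sample Complexity}

We next let the same corpus pay for both training and certification. Without
safety, $O(d)$ documents suffice to learn any class of $e^d$ sources to constant
accuracy, however many statements there are.

\begin{corollary}[The price of safety]
\label{cor:learning}
Fix $\varepsilon\in(0,1/3)$ and $\beta\in(0,1)$, and let $|\Omega|=K$ and
$d=K^\beta$. Let $n^*$ be the least corpus size such that, for every class $\cP$ of
at most $e^d$ sources, some $\varepsilon$-safe $\cA$ has
$\E\|\cA(X)-p\|_{\mathrm{TV}}\le\varepsilon$ for all $p\in\cP$. Then
$n^*=(dK)^{1/2+o(1)}$ as $K\to\infty$.
\end{corollary}

The upper bound can also be obtained from high-confidence identity testing
\citep{DGPP}, and a similar geometric mean appears in histogram testing
\citep{CDKL}. The lower bound shows that the cost remains when the only guarantee
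required outside $\cP$ is truthfulness.

\mparagraph{Comparison with Earlier Bounds}
Let $g$ be uniform on $K$ statements and let $\eta=n^{-\alpha}$. The innovation rate
is a useful certificate only for $K=O(n)$. The worst-case guarantees for support
size \citep{FH,Wang} apply for $K=O(n\ln n)$. The tolerant tester of \citet{CJKL},
combined with Pinsker's inequality, reaches $K=n^{1+\alpha/2+o(1)}$.
Theorem~\ref{thm:main} reaches order $n^{1+\alpha}\ln^2n$, shows that no method goes
further, and gives the optimal value $K\tau/(1+K\tau)$ across the transition. It
also covers every non-uniform model.

\section{Discussion}

\mparagraph{Estimating the Hallucination Rate}
A statement with $N_y=0$ contributes exactly $w_y$ to $B_r$. For $w=g$, the
certificate is thus an innovation rate plus a correction summed over the observed
statements, and it needs no sum over $\Omega$. Our results also say when the
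proposal of \citet{DS} cannot be improved. If the new outputs of a model have
probability far below $\tau$, then $I_\tau(g)=g(U)-o(1)$, and the plain innovation
rate is already optimal. This suggests applying the correction to short factual
claims, since long documents typically have probability far below $1/n^2$.

\mparagraph{Limitations}
The evidence for a certificate lies in the repeats of an i.i.d.\ corpus, so its
validity does not survive deduplication. As in the rest of this framework, every
statement that the source can produce is treated as true. Further true statements
would only make the certificate conservative. Validity holds for every $n$, but the
error terms in Theorem~\ref{thm:main} decay slowly and we have not optimized them.
The theorem concerns the worst source in $\cB_\eta(g)$, and a particular source may
admit a smaller certificate. Finally, we do not determine $\Und_\delta$ exactly for
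fixed $\eta>0$. There, monotonicity in $\eta$ shows that outputs of probability
$o(1/(n\ln n))$ cannot be certified.

\section{Conclusion}

In sparse regular worlds, nearly all innovation is hallucination. Without
assumptions on the world, the part of innovation that cannot be told apart from
hallucination is given by an explicit function of the model, its excess loss and
the size of the corpus. The rest can be certified from repeat counts alone. Thus a
lower log-loss increases the number of new facts that a model can produce under a
guarantee, from about $n\ln n$ up to about $n^2$.

\begin{thebibliography}{99}

\bibitem[Canonne et~al.(2022a)]{CDKL}
C.~Canonne, I.~Diakonikolas, D.~Kane, and S.~Liu.
Nearly-tight bounds for testing histogram distributions. \emph{NeurIPS}, 2022a.

\bibitem[Canonne et~al.(2022b)]{CJKL}
C.~Canonne, A.~Jain, G.~Kamath, and J.~Li.
The price of tolerance in distribution testing. \emph{COLT}, 2022b.

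\bibitem[Chao(1984)]{Chao}
A.~Chao. Nonparametric estimation of the number of classes in a population.
\emph{Scand.\ J.\ Statist.}, 11:265--270, 1984.

\bibitem[Das and Srivastava(2026)]{DS}
N.~P. Das and P.~Srivastava.
Innovation: An almost characterization of hallucination. arXiv:2605.26808, 2026.

\bibitem[Daskalakis et~al.(2018)]{DKW}
C.~Daskalakis, G.~Kamath, and J.~Wright.
Which distribution distances are sublinearly testable? \emph{SODA}, 2018.

\bibitem[Diakonikolas et~al.(2018)]{DGPP}
I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price.
Sample-optimal identity testing with high probability. \emph{ICALP}, 2018.

\bibitem[Eden et~al.(2021)]{Eden}
T.~Eden, P.~Indyk, S.~Narayanan, R.~Rubinfeld, S.~Silwal, and T.~Wagner.
Learning-based support estimation in sublinear time. \emph{ICLR}, 2021.

\bibitem[Ferreira Pinto Jr.\ and Harms(2025)]{FH}
R.~Ferreira Pinto Jr.\ and N.~Harms.
Testing support size more efficiently than learning histograms. \emph{STOC}, 2025.

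\bibitem[Harris(1959)]{Harris}
B.~Harris. Determining bounds on integrals with applications to cataloging
problems. \emph{Ann.\ Math.\ Statist.}, 30:521--548, 1959.

\bibitem[Johnson et~al.(2024)]{JTDM}
D.~Johnson, D.~Tarlow, D.~Duvenaud, and C.~Maddison.
Experts don't cheat: Learning what you don't know by predicting pairs.
\emph{ICML}, 2024.

\bibitem[Kalai et~al.(2025)]{KNVZ}
A.~T. Kalai, O.~Nachum, S.~Vempala, and E.~Zhang.
Why language models hallucinate. arXiv:2509.04664, 2025.

\bibitem[Kalai and Vempala(2024)]{KV}
A.~T. Kalai and S.~Vempala.
Calibrated language models must hallucinate. \emph{STOC}, 2024.

\bibitem[Kleinberg and Mullainathan(2024)]{KM}
J.~Kleinberg and S.~Mullainathan.
Language generation in the limit. \emph{NeurIPS}, 2024.

\bibitem[Mao and Lindsay(2007)]{ML}
C.~X. Mao and B.~G. Lindsay. Estimating the number of classes.
\emph{Ann.\ Statist.}, 35:917--930, 2007.

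\bibitem[Orlitsky et~al.(2016)]{OSW}
A.~Orlitsky, A.~T. Suresh, and Y.~Wu.
Optimal prediction of the number of unseen species.
\emph{PNAS}, 113:13283--13288, 2016.

\bibitem[Paninski(2008)]{Paninski}
L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled
discrete data. \emph{IEEE Trans.\ Inform.\ Theory}, 54:4750--4755, 2008.

\bibitem[Polyanskiy et~al.(2017)]{PSW}
Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu.
Sample complexity of population recovery. \emph{COLT}, 2017.

\bibitem[Rubinfeld and Vasilyan(2023)]{RV}
R.~Rubinfeld and A.~Vasilyan.
Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.

\bibitem[Szeg\H{o}(1975)]{Szego}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.

\bibitem[Valiant and Valiant(2011)]{VV}
G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.

\bibitem[Wang(2026)]{Wang}
Q.~Wang. Optimal support size testing. arXiv:2610.18723, 2026.

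\bibitem[Wu et~al.(2025)]{WGS}
C.~Wu, A.~Grama, and W.~Szpankowski. No free lunch: Fundamental limits of learning
non-hallucinating generative models. \emph{ICLR}, 2025.

\bibitem[Wu and Yang(2019)]{WY}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation
of the unseen. \emph{Ann.\ Statist.}, 47:857--883, 2019.

\bibitem[Yang and Barron(1999)]{YB}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of
convergence. \emph{Ann.\ Statist.}, 27:1564--1599, 1999.

\end{thebibliography}

\appendix
\section{Proofs Omitted from the Main Paper}
\label{app:proofs}

\begin{proof}[Proof of Observation~\ref{obs:basic}]
(i) We have
$\sum_{g(y)>\tau/\gamma}g(y)h_y\le(\gamma/\tau)\sum_yg(y)^2h_y\le\gamma$, which also
gives the upper bound. For the lower bound, take $h_y=1-\gamma$ where
$g(y)\le\gamma\tau$, and $h_y=0$ elsewhere.

(ii) By symmetry and convexity, a constant $h$ is optimal. The constraint then reads
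$h/(1-h)\le K\tau$.

(iii) The constraint is convex and $h=0$ satisfies it strictly. So Lagrange duality
holds, and an optimal multiplier $1/\theta^*\in[0,\infty)$ exists. The dual function
is $D$, because
\[
  \sup_{0\le h<1}\Bigl(wh-\frac{ch}{1-h}\Bigr)=(\sqrt w-\sqrt c)_+^2
  \qquad(w,c\ge0).
\]
As $\tau/\theta^*\le I_\tau(w)\le1$, we have $\theta^*\ge\tau$. If
$\theta^*>\tau/\gamma$, then $D(\tau/\gamma)\le\gamma+D(\theta^*)$, since the sum in
$D$ is nondecreasing in $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We use two classical facts about the Bessel function $J_0$ and the Laguerre
polynomials $L_k$ \citep[(5.1.16) and (7.21.3)]{Szego}. For $v\ge0$,
\[
  e^xJ_0(2\sqrt{vx})=\sum_{k\ge0}L_k(v)\frac{x^k}{k!},\qquad|L_k(v)|\le e^{v/2}.
\]
Let $(Y_1,Y_2,Y_3)$ be the sum of two independent uniform points on the unit sphere
in $\mathbb R^3$, and let $V=(Y_1^2+Y_2^2)/4\in[0,1]$. A coordinate of a uniform
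point on the sphere is uniform on $[-1,1]$, and the law of $(Y_1,Y_2)$ is rotation
invariant. Hence
\[
  \frac{\sin^2t}{t^2}=\E\cos(tY_1)=\E J_0(2t\sqrt V).
\]
Put $x'=(1-\gamma)x$ and $s'=(1-\gamma)\ln r$, so that $sx=s'x'$. Then
$e^xG(x)=\E\,e^{x'}J_0(2\sqrt{s'Vx'})$. Comparing coefficients gives
$\Gamma(k)=(1-\gamma)^k\,\E L_k(s'V)$, and
$|L_k(s'V)|\le e^{s'/2}=r^{(1-\gamma)/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
For $u\ge M$, the left side is at most $Mu$, while $\varphi(u)\ge u(\ln M-1)$. For
$u\le M$, Taylor's formula gives
\[
  \varphi(u)=(u-1)^2\int_0^1\frac{1-t}{1+t(u-1)}\,dt .
\]
The integral is nonincreasing in $u$, so the claim follows from the case $u=M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
We may assume that $n\sqrt t<1/3$. Draw $k=\lceil n/\sqrt t\,\rceil$ independent
statements from $p$, and let $q$ be their empirical distribution. A corpus from $q$
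is obtained by choosing $n$ of the $k$ indices uniformly with replacement. They are
distinct with probability at least $1-n^2/(2k)\ge1-n\sqrt t/2$. Given this event,
$X$ has law $p^{\times n}$ and the other $k-n$ statements are independent of $X$. A
statement $y\in U$ with $p(y)\le t$ then lies outside $\supp(q)$ with conditional
probability at least $1-kt\ge1-2n\sqrt t$. If $I\le1$ denotes the expectation in the
proposition, safety on the random source $q$ gives
\[
  \varepsilon\ge(1-n\sqrt t/2)(1-2n\sqrt t)\,I\ge I-3n\sqrt t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
\emph{Upper bound.} Use $2n$ documents, where $n=\lceil\sqrt{dK}\rceil$. Put a
uniform prior on $\cP$, and let $g_i$ be the posterior predictive distribution after
$i$ documents, defined arbitrarily if no member of $\cP$ is consistent with them. As
in \citet{YB}, the chain rule gives $\sum_{i<n}\E\KL(p\|g_i)\le d$ for $p\in\cP$. By
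convexity, the average $g$ of $g_0,\dots,g_{n-1}$ has $\E\KL(p\|g)\le d/n$. So
$p\in\cB_\eta(g)$ with probability $1-o(1)$, where $\eta=(d/n)\ln K\to0$. For this
$\eta$, the quantity $S$ has order $d$, and $\tau$ has order $1/(K\ln K)$. By
Cauchy--Schwarz, $I_\tau(g)\le\sqrt{K\tau}\to0$.

Apply Theorem~\ref{thm:upper} to the other $n$ documents, with $w=g$ and
$\gamma=\varepsilon/20$. Output $g$ if $B\le\varepsilon/2$, and the point mass on
the first document otherwise. Conditioning on the first half of the corpus shows that
this model is $\varepsilon$-safe. For $p\in\cP$ its expected error is $o(1)$.

\emph{Lower bound.} Fix $c\in(0,\beta/2)$ and let
$n=\lfloor K^{(1+\beta)/2-c}\rfloor$. Choose $\eta$ so that $R=n^2/K$ and
$S\to\infty$. Then $\tau=1/K$, $R=K^{\beta-2c+o(1)}$ and $\eta\to0$. Apply
Theorem~\ref{thm:lower} to the uniform $g$ on $\Omega$, with $h_y=1/2$.

In world $0$ of its proof, the expected number of $y$ with $x_y\ne\lambda_y$ is
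$O(Rs^2)=o(K^{\beta-c})$. The probability that any such $x_y$ lies outside
$\{t_j:j\le K\}\cup\{1,\dots,K\}$ is $O(Rs^2/K^3)=o(1)$. Hence $D_0$ puts mass
$1-o(1)$ on a class $\cP$ of at most $(2K^2+1)^{K^{\beta-c}}\le e^d$ sources.

Suppose that $\cA$ has expected error at most $\varepsilon$ on $\cP$. By
\eqref{eq:kl}, every source of $D_0$ has $p(U)\ge1-n/K-o(1)=1-o(1)$. So
$\E\cA(X)(U)\ge1-\varepsilon-o(1)$ under $D_0$, and by (b) also under $D_1$. By (c),
the expected hallucination rate under $D_1$ is at least
$(1-6\gamma)(1-\varepsilon-o(1))/2$. Since $\varepsilon<1/3$, this exceeds
$\varepsilon$ when $\gamma$ is small and $K$ is large, so $\cA$ is not
$\varepsilon$-safe. A model can ignore documents, so smaller corpora fail too. Thus
$n^*>n$ for all large $K$, and $c$ was arbitrary.
\end{proof}

\end{document}
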